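\documentclass[letterpaper,10pt,onecolumn,conference]{ieeeconf}
\usepackage{mathptmx,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\mR{\mathbb{R}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\Tr{\mathrm{Tr}}
\def\Re{\mathrm{Re}}
\def\Im{\mathrm{Im}}
\def\rank{\mathrm{rank}}
\def\bE{\mathbf{E}}
\def\bC{\mathbf{C}}
\def\bA{\mathbf{A}}
\def\bJ{\mathbf{J}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\fH{\mathfrak{H}}
\def\fF{\mathfrak{F}}
\def\eps{\epsilon}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ox{\otimes}
\def\x{\times}

\title{\LARGE\bf Limits on Decoherence Time in Quantum Harmonic Oscillator Memories under Arbitrary Quantum Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how long an open quantum harmonic oscillator (OQHO) can keep selected variables close to their initial values, in mean square and at all intermediate times, while it is coupled to vacuum fields whose outputs are lost. We maximize this memory decoherence time over all initially uncorrelated controllers which keep second moments finite. These include nonlinear, time-varying and measurement-based controllers with a noiseless quantum memory of their own. For every OQHO, weighting matrix and initial state with finite second moments, we find the leading high-fidelity asymptotics of the optimal time, and show that a convex matrix program gives the least deviation over any horizon up to absolute constant factors. For zero-mean Gaussian initial states, we compute the tolerance above which the optimal time is infinite. If, in addition, the stored modes undergo pure loss at a common effective rate $\gamma$ and are weighted phase-insensitively, we solve the problem exactly at every fidelity level: the least deviation over a horizon $T$ is the Gaussian cloning bound with $1+\gamma T$ in place of the number of copies. All achievability results use time-varying linear coherent controllers of unrestricted order and coupling strength.
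\end{abstract}

\section{INTRODUCTION}

A classical register can be kept readable indefinitely, because its contents can be copied and used to undo the effect of noise. Noncommuting quantum variables cannot be copied exactly. A quantum register which is required to hold its contents at every moment therefore competes with its environment, which continuously extracts information about them. It is natural to ask how far control can shift the outcome of this competition.

A quantitative setting for this question was proposed by Vladimirov and Petersen \cite{VP_2023}. They model the register as an open quantum harmonic oscillator (OQHO) governed by linear quantum stochastic differential equations (QSDEs) \cite{HP_1984,P_1992}. Its memory decoherence time is the first time at which a weighted mean-square deviation of the system variables from their initial values exceeds a tolerance. They pose the maximization of this time through the Hamiltonian and through interconnection with another oscillator, and solve it for a second-order approximation in the fidelity parameter. Subsequent work treats partially isolated subsystems and networks \cite{VP_2024,VPS_2025a}, local optimality conditions beyond short horizons \cite{VPS_2025b}, and measurement-based linear control with a terminal cost \cite{VPS_2025c}. Each of these works optimizes within a given architecture, and so leaves open what a different controller could achieve. Related limitations are known for steering to a prescribed state \cite{KY_2019}, for preserving a property of a state by Hamiltonian control \cite{SL_2024}, and for error correction by Gaussian operations \cite{NFC_2009}. The last of these can be circumvented by non-Gaussian resources \cite{NGJ_2020}.

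The present paper removes the restriction on the architecture. The controller may be any quantum system, subject only to finiteness of second moments and to having no access to the fields responsible for the decoherence. We obtain four results.
\begin{itemize}
\item For any OQHO and initial state, the optimal time is either infinite at every tolerance or asymptotically linear in the tolerance, with an explicit coefficient (Theorem~\ref{th:high}). For a nonsingular weighting matrix, no controller improves this coefficient.
\item In the same generality, a finite-dimensional convex program determines the least deviation over any horizon up to factors independent of the dimension, horizon and state (Theorem~\ref{th:all}).
\item For zero-mean Gaussian initial states, a semidefinite program gives the exact threshold between finite and infinite optimal times (Theorem~\ref{th:inf}).
\item For such states and uniform damping, the optimal time is found exactly at every tolerance (Theorem~\ref{th:exact}). This covers any single mode of a passive network whose effective loss is nonzero. For one damped mode in a thermal state, with identity weight and small enough tolerance, the best controllers turn the uncontrolled time $\tau_0$ into $(\re^{\gamma\tau_0}-1)/\gamma$.
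\end{itemize}

The impossibility proofs use two-point commutators, whose decay was studied as a decoherence measure in \cite{VP_2022}, together with the idea of Kubo's formula \cite{K_1957} that commutators determine the response to noise. The exact solution adapts the bounds and amplifier constructions for Gaussian cloning \cite{CI_2000,BCILM_2001,LKAW_2019} to continuous time. A matrix inequality needed for Theorem~\ref{th:all} is proved by a decomposition modelled on the interpolation arguments of Pisier and Bourgain \cite{Pi_1992,B_1992}.

\section{CONTROLLED OPEN QUANTUM HARMONIC OSCILLATOR}
\label{sec:sys}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. For a real matrix $E$, we let $|E|:=\sqrt{E^\rT E}$, and $\|E\|_1:=\Tr|E|$ is its nuclear norm. Also, $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $J_k:=I_{k/2}\ox\bJ$ for even $k$.

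Let $X_0$ be a column of $n$ self-adjoint operators on a space $\fH_0$ which form an irreducible Weyl representation of the canonical commutation relations (CCRs) $[X_0,X_0^\rT]=2i\Theta$, where $\Theta=-\Theta^\rT\in\mR^{n\x n}$ is nonsingular. Without control, the OQHO and its output field obey
\begin{equation}
\label{QSDE}
 \rd X=2\Theta(R+N^\rT JN)X\rd t+B\rd W,\qquad
 \rd Y=2JNX\rd t+\rd W,\qquad B:=2\Theta N^\rT ,
\end{equation}
with $X(0)=X_0$. Here, $R=R^\rT$ is the energy matrix, $N\in\mR^{m\x n}$ is the coupling matrix, and $J:=J_m$. The quantum Wiener process $W$ acts on a Fock space $\fF$ and has the Ito matrix $\Omega:=I_m+iJ$. The fields are in the vacuum state $\upsilon$. The initial oscillator state $\rho_0$ has finite second moments
$$
 \Pi:=\bE(X_0X_0^\rT)=P+i\Theta ,
$$
where $P\succ0$ because $\Pi\succcurlyeq0$ and $\Theta$ is nonsingular.

A \emph{controller} consists of a separable Hilbert space $\fH_c$, a state $\rho_c$ on it, and unitary operators $U(t)$ on $\fH:=\fH_0\ox\fH_c\ox\fF$ with $U(0)=I$. With $\psi$ a purification of $\rho:=\rho_0\ox\rho_c\ox\upsilon$, we require the following of $X(t):=U(t)^\dagger X_0U(t)$ and $Y(t):=U(t)^\dagger W(t)U(t)$. The vector $\psi$ lies in the domains of their entries, the map $t\mapsto X(t)\psi$ is measurable and locally bounded, and
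\begin{align}
\label{io}
 Y(t)\psi&=W(t)\psi+2JN\int_0^tX(u)\psi\,\rd u,\\
\label{nd}
 Y(u)&=U(t)^\dagger W(u)U(t),\qquad 0\le u\le t .
\end{align}
These are the usual input-output and nondemolition relations. They say that $W$ is coupled through the operators $NX$ and does not interact again after leaving. They are unaffected by additional Hamiltonians, by additional fields included in $\fH_c$, or by arbitrary unitary pulses on $\fH_0\ox\fH_c$, provided second moments stay finite. Measurements and feedback are included through their unitary dilations. A field whose output is returned to the controller, as in the interconnections of \cite{VP_2023}, is counted as part of the controller. Thus $N$ describes only the channels which are lost.

A controller is called \emph{linear} if it consists of finitely many modes, initially in the vacuum state, which together with the plant form an OQHO with the coupling matrix $[N\ \ 0]$ and a piecewise continuous energy matrix. Since the whole energy matrix is a design variable, $R$ plays no further role.

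As in \cite{VP_2023}, the variables to be stored are selected by a matrix $F\in\mR^{s\x n}$ of full row rank, with the weighting matrix $\Sigma:=F^\rT F$. Let
$$
 \varphi(t):=FX(t),\qquad \varphi_0:=FX_0,\qquad \Theta_F:=F\Theta F^\rT,\qquad p:=\|F\sqrt P\|^2 .
$$
The mean-square deviation and the decoherence time at a fidelity level $\eps>0$ are
$$
 \Delta(t):=\sum_{k=1}^s\|(\varphi(t)-\varphi_0)_k\psi\|^2,\qquad
 \tau(\eps):=\inf\{t\ge0:\Delta(t)>\eps p\},
$$
with $\inf\emptyset:=+\infty$. We study their optimal values over all controllers:
$$
 \tau_*(\eps):=\sup\tau(\eps),\qquad \delta(T):=\inf\ \sup_{0\le t\le T}\Delta(t).
$$
By the definitions,
\begin{equation}
\label{dual}
 \delta(T)<\eps p\ \Longrightarrow\ \tau_*(\eps)\ge T,\qquad\qquad
 \delta(T)>\eps p\ \Longrightarrow\ \tau_*(\eps)\le T .
\end{equation}
The constraint at intermediate times is essential. A controller could make $\Delta(T)$ vanish by swapping the state into a noiseless ancilla and back, but the memory would then be unreadable in between.

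Only part of the coupling matters for the selected variables. Let $N_F\in\mR^{m\x s}$ be obtained by projecting the columns of $NF^\rT(FF^\rT)^{-1}$ orthogonally onto $(N\ker F)^\perp$, and define real matrices $M=M^\rT\succcurlyeq0$ and $K=-K^\rT$ by
\begin{equation}
\label{MK}
 M+iK:=N_F^\rT\Omega N_F .
\end{equation}
The projection of $Nx$ onto $(N\ker F)^\perp$ equals $N_FFx$ for every $x\in\mR^n$, and the part removed by the projection lies in $N\ker F$. Hence there is $G\in\mR^{n\x s}$ such that
\begin{equation}
\label{G}
 FG=I_s,\qquad NG=N_F,\qquad N_F^\rT N=MF,\qquad N^\rT N\succcurlyeq F^\rT MF .
\end{equation}
In particular, $y^\rT My=\min\{\|Nx\|^2:Fx=y\}$.

\section{COMMUTATORS AND DEVIATION FROM INITIAL CONDITION}
\label{sec:comm}

We identify a self-adjoint operator $\alpha$ on $\fH$ having a finite second moment with the vector $\alpha\psi$. Let $\cL$ be the closed real span of such vectors, and let $\bE(\alpha\beta)$ denote the complex inner product of $\alpha,\beta\in\cL$, antilinear in $\alpha$. Sums and time integrals of variables are understood in $\cL$, so that no products of unbounded operators are needed. For columns $\alpha,\beta$ with entries in $\cL$, let
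$$
 \|\alpha\|_\rho^2:=\bE(\alpha^\rT\alpha),\qquad
 \bC(\alpha,\beta):=\Im\bE(\alpha\beta^\rT),\qquad \bC(\alpha):=\bC(\alpha,\alpha).
$$
The form $\bC$ is the mean commutator divided by $2i$. It vanishes for strongly commuting operators, and unitarity gives $\bC(\varphi(t))=\Theta_F$ and $\bC(Y(t))=tJ$. The matrix $\bE(\alpha\beta^\rT)$ is a product of two operators with Hilbert-Schmidt norms $\|\alpha\|_\rho$ and $\|\beta\|_\rho$. Taking the imaginary part does not increase the nuclear norm, which yields the uncertainty inequality
\begin{equation}
\label{unc}
 \|\bC(\alpha,\beta)\|\le\|\bC(\alpha,\beta)\|_1\le\|\alpha\|_\rho\|\beta\|_\rho .
\end{equation}
The noise which enters the memory is controlled by the two-point commutator matrix
$$
 \Phi(t,u):=\bC(\varphi(t),\varphi(u)).
$$

\begin{lem}
\label{lem:noise}
For every controller and every $t\ge0$,
\begin{equation}
\label{noise}
 \Delta(t)\ge4\int_0^t\|\Phi(t,u)\sqrt M\|^2\rd u .
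\end{equation}
\end{lem}

\begin{proof}
Fix $t$ and let $L(u):=\bC(\varphi(t),X(u))$. By (\ref{nd}), $\bC(\varphi(t),Y(v))=0$ for $v\le t$. Substitution of (\ref{io}) gives
$$
 \Im\bE(\varphi(t)W(v)^\rT)=2\int_0^vL(u)\rd u\,N^\rT J .
$$
Since $\bE(W(v)W(v)^\rT)=v\Omega$ and $\Omega(I_m-iJ)=0$, the entries of $W(v)^\rT(I_m-iJ)$ annihilate $\psi$. Therefore, $\bE(\varphi(t)W(v)^\rT)(I_m-iJ)=0$, which expresses the real part of this moment through its imaginary part. As $\bE(\varphi_0W(v)^\rT)=0$, we obtain
$$
 \Re\bE((\varphi(t)-\varphi_0)W(v)^\rT)=2\int_0^vL(u)N^\rT\rd u,\qquad 0\le v\le t .
$$
The map $f\mapsto\int_0^tf^\rT\rd W$ is an isometry from $L^2([0,t],\mR^m)$ into the real Hilbert space $\cL$. Bessel's inequality now gives $\Delta(t)\ge4\int_0^t\|L(u)N^\rT\|^2\rd u$. It remains to use the last relation in (\ref{G}) and $L(u)F^\rT=\Phi(t,u)$.
\end{proof}

Thus a controller can suppress the noise only by making the stored variables at different times commute more nearly. The cost of doing so is described by the following functions of a real antisymmetric matrix $\Lambda$ of order $s$:
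\begin{equation}
\label{ED}
 \cE(\Lambda):=\min_{H\in\mR^{s\x n}}\big(\|(H-F)\sqrt P\|^2+\|\Lambda-H\Theta H^\rT\|_1\big),\qquad
 \cD(\Lambda):=\cE(\Lambda)+\|\Theta_F-\Lambda\|_1 .
\end{equation}
The nuclear norm appears for the same reason as in Holevo's bound \cite{H_1982}: for real antisymmetric $E$, the least trace of a real symmetric $V$ with $V+iE\succcurlyeq0$ is $\|E\|_1$, attained at $V=|E|$. It follows that
$$
 \cE(\Lambda)=p+\min\{\Tr(V-2HPF^\rT):\ V=V^\rT\in\mR^{s\x s},\ H\in\mR^{s\x n},\ V+i\Lambda\succcurlyeq H\Pi H^\rT\}.
$$
By a Schur complement, this is a semidefinite program whose constraint is jointly convex in $(V,H,\Lambda)$. Hence $\cE$ and $\cD$ are convex and continuous.

\begin{lem}
\label{lem:gauss}
Suppose $\rho_0$ is a zero-mean Gaussian state. Then $\|\alpha-\varphi_0\|_\rho^2\ge\cE(\bC(\alpha))$ for every $\alpha\in\cL^s$.
\end{lem}

\begin{proof}
Let $H:=\Re\bE(\alpha X_0^\rT)P^{-1}$ and $\beta:=\alpha-HX_0$, so that $\Re\bE(\beta X_0^\rT)=0$. We show that the imaginary part vanishes too.

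By Williamson's theorem, $X_0$ is a nonsingular real linear transform of the quadratures of independent thermal modes with annihilation operators $a_k$. Second moments do not depend on the purification. We may therefore use the two-mode squeezed purification, whose reference modes $b_k$ satisfy
$$
 a_k\psi=\lambda_kb_k^\dagger\psi,\qquad b_k\psi=\lambda_ka_k^\dagger\psi,\qquad 0\le\lambda_k<1 .
$$
Fix $j$ and let $f(\xi)$ be the inner product of $\beta_j$ with $\xi\psi$. Self-adjoint operators on $\fH$ commute strongly with the reference quadratures, so $f$ is real on these quadratures and $f(b_k^\dagger)=\overline{f(b_k)}$. Hence $f(a_k)=\lambda_k^2\overline{f(a_k^\dagger)}$. On the other hand, $f$ is purely imaginary on the entries of $X_0$, so that $f(a_k)=-\overline{f(a_k^\dagger)}$. Thus $f(a_k)=f(a_k^\dagger)=0$, and $\bE(\beta X_0^\rT)=0$.

Consequently, $\|\alpha-\varphi_0\|_\rho^2=\|(H-F)\sqrt P\|^2+\|\beta\|_\rho^2$ and $\bC(\beta)=\bC(\alpha)-H\Theta H^\rT$. The assertion follows from (\ref{unc}).
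\end{proof}

\section{LINEAR COHERENT CONTROLLERS}
\label{sec:lin}

Our controllers keep the information in a register formed by $s$ linear combinations of the plant and controller variables, with a CCR matrix $\Lambda(t)$. The stored variables equal the register plus a padding vector which restores their CCR matrix to $\Theta_F$. The padding is replaced so often that its effect on the register averages out, in the spirit of dynamical decoupling \cite{VL_1998}. The replacements have to be made without exceeding the tolerance while they are in progress.

\begin{lem}
\label{lem:real}
Let $\cA\in\mR^{s\x s}$, and let $Q\succcurlyeq0$ be a Hermitian matrix of order $s$. Suppose real matrices $\Lambda=-\Lambda^\rT$, $H$, $V$ satisfy, on $[0,T]$,
\begin{align}
\label{Lam}
 \dot\Lambda&=\cA\Lambda+\Lambda\cA^\rT+4\Lambda K\Lambda^\rT+\Im Q,\\
\label{HV}
 \dot H&=\cA H,\qquad \dot V=\cA V+V\cA^\rT+4\Lambda M\Lambda^\rT+\Re Q,
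\end{align}
with $V(0)=|\Lambda(0)-H(0)\Theta H(0)^\rT|$. Then, for any $\sigma>0$, there is a linear controller, depending on $\rho_0$ only through $P$, such that
\begin{equation}
\label{real}
 \sup_{0\le t\le T}\Delta(t)\le\sigma+\max_{0\le t\le T}\big(\|(H(t)-F)\sqrt P\|^2+\Tr V(t)+\|\Theta_F-\Lambda(t)\|_1\big).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: frames.} Let $Z_0$ consist of $X_0$ and the variables of finitely many vacuum modes, with the block diagonal CCR matrix $\wh\Theta$. Call a piecewise smooth real matrix function $S$ a frame if $S\wh\Theta S^\rT=\Theta$. A frame defines the processes
\begin{equation}
\label{frame}
 \rd Z=2\wh\Theta S^\rT N^\rT(\rd W+JNX\rd t),\qquad X:=SZ,\qquad Z(0)=Z_0 .
\end{equation}
Here $Z$ is an OQHO with zero energy matrix and the coupling matrix $NS$, so it preserves its CCRs.

If $S$ is continuous and $S(0)=[I_n\ \ 0]$, then $X$ is produced by a linear controller. Indeed, $\Xi:=2S\wh\Theta$ has full row rank, and differentiation of the frame condition shows that $\dot S\Xi^\rT$ is symmetric. With $\Xi^+:=\Xi^\rT(\Xi\Xi^\rT)^{-1}$, the matrix
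$$
 \wh R:=\Xi^+\dot S+(\Xi^+\dot S)^\rT-\Xi^+\dot S\Xi^\rT(\Xi^+)^\rT
$$
is symmetric and satisfies $\Xi\wh R=\dot S$. The solution of $\frac{\rd}{\rd t}\wh S=2\wh S\wh\Theta\wh R$, $\wh S(0)=I$, satisfies $\wh S\wh\Theta\wh S^\rT=\wh\Theta$ and has $S$ as its first $n$ rows. By (\ref{frame}), $\wh SZ$ is an OQHO with the energy matrix $\wh S^{-\rT}\wh R\wh S^{-1}$ and the coupling matrix $[N\ \ 0]$.

\emph{Step 2: a piecewise constant frame.} By a fresh vector we mean a real linear function of the quadratures of controller modes not used before. Such modes are constant in (\ref{frame}) until they enter $S$, so a fresh vector has zero mean and is independent of everything constructed earlier. Its second-moment matrix can be any Hermitian matrix $LL^*\succcurlyeq0$: take $Lc+\overline Lc^\#$, where $c$ and $c^\#$ are columns of annihilation and creation operators.

Divide $[0,T]$ into intervals of length $h$, and let $t_j:=jh$ and $\Lambda_j:=\Lambda(t_j)$. We construct registers $r_j=C_jZ(t_j)$ with real matrices $C_j$ and $\bC(r_j)=\Lambda_j$. The first register $r_0$ is $H(0)X_0$ plus a fresh vector with the second-moment matrix $V(0)+i(\Lambda_0-H(0)\Theta H(0)^\rT)$.

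Given $r_j$, let $\Xi_j:=\Theta-G\Lambda_jG^\rT$ and $F_e:=\sqrt{\Sigma+eI_n}$ with $e>0$. Take a fresh vector $\zeta_j$ with the second-moment matrix $F_e^{-1}|F_e\Xi_jF_e|F_e^{-1}+i\Xi_j$. Then
$$
 \|F\zeta_j\|_\rho^2\le\|F_e\Xi_jF_e\|_1\le\|\Theta_F-\Lambda_j\|_1+\sigma/3
$$
for a small enough $e$, which we fix independently of $j$ and $h$. Define $S_j$ by $S_jZ(t_j)=Gr_j+\zeta_j$. It satisfies the frame condition, and we use it on $(t_j,t_{j+1}]$. On this interval $X$ obeys (\ref{QSDE}) with $R=0$. Since $C_j\wh\Theta S_j^\rT=\Lambda_jG^\rT$, we also have
$$
 \rd(C_jZ)=2\Lambda_jN_F^\rT(\rd W+JNX\rd t).
$$
Integrating these equations and using $N_F^\rT JNG=K$ gives
\begin{equation}
\label{step}
 (I_s+h(\cA-2\Lambda_jK))C_jZ(t_{j+1})=(I_s+h\cA+O(h^2))r_j+\nu_j ,
\end{equation}
uniformly in $j$. Here $\nu_j$ is the sum of $O(h)\zeta_j$ and a Wiener integral over $(t_j,t_{j+1}]$ with the integrand $2\Lambda_jN_F^\rT+O(h)$. Hence $\nu_j$ has zero mean, is independent of $r_j$ and $X_0$, and
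$$
 \bE(\nu_j\nu_j^\rT)=4h\Lambda_j(M+iK)\Lambda_j^\rT+O(h^2).
$$
Add to (\ref{step}) a fresh vector with the second-moment matrix $hQ$. By (\ref{Lam}), the sum has the CCR matrix $\Lambda_{j+1}-E_j$ with $E_j=O(h^2)$. Adding one more fresh vector, with the second-moment matrix $|E_j|+iE_j$, defines $r_{j+1}$.

Each $r_j$ is the sum of $H_jX_0$ and an independent zero-mean vector with a real covariance matrix $V_j$. The matrices $H_j$, $V_j$ follow the Euler scheme for (\ref{HV}) with local errors $O(h^2)$, so they differ from $H(t_j)$, $V(t_j)$ by $O(h)$. Moreover, $\|\varphi(t)-r_j-F\zeta_j\|_\rho=O(\sqrt h)$ on $(t_j,t_{j+1}]$. For small $h$, this gives (\ref{real}) with $2\sigma/3$ in place of $\sigma$.

\emph{Step 3: removal of the jumps.} Fix such an $h$, and let $S_{-1}:=[I_n\ \ 0]$. At a switching time $t_j$, put $X^-:=S_{j-1}Z(t_j)$ and $X^+:=S_jZ(t_j)$. Take a further fresh vector $\chi=D_jZ(t_j)$ with the same second-moment matrix as $X^+-X^-$. For $0\le\theta\le\pi/2$, let
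$$
 S^\theta:=S_{j-1}\cos^2\theta+S_j\sin^2\theta+D_j\cos\theta\sin\theta,\qquad X^\theta:=S^\theta Z(t_j).
$$
Expanding the products shows that
$$
 \bE(X^\theta X^{\theta\rT})=\bE(X^-X^{-\rT})\cos^2\theta+\bE(X^+X^{+\rT})\sin^2\theta ,
$$
and the same identity holds with $X_0$ subtracted from all three vectors. Its imaginary part shows that $S^\theta$ satisfies the frame condition. Its real part shows that the deviation for $X^\theta$ is a convex combination of those for $X^\pm$.

Replace the frame on each $[t_j,t_j+h']$ by $S^\theta$ with $\theta=\pi(t-t_j)/(2h')$. The new frame is continuous and starts at $[I_n\ \ 0]$. As $h'\to0$, the coefficients in (\ref{frame}) stay bounded and converge in $L^2[0,T]$ to those of Step 2. By Gronwall's inequality, $Z$ converges in mean square, uniformly on $[0,T]$. Hence (\ref{real}) holds for small $h'$, and Step 1 provides the controller.
\end{proof}

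One choice in Lemma~\ref{lem:real} will be used twice. For a constant antisymmetric $\Lambda$, take $\cA=0$, $Q=4\Lambda(M-iK)\Lambda^\rT$ and a minimizer $H$ in (\ref{ED}). This yields
\begin{equation}
\label{const}
 \delta(T)\le\cD(\Lambda)+8T\|\Lambda\sqrt M\|^2 .
\end{equation}

\section{HIGH-FIDELITY LIMIT}
\label{sec:high}

Without control, $\tau(\eps)\sim p\eps/\|FB\|^2$ as $\eps\to0+$, provided $FB\ne0$ \cite{VP_2023}. Under optimal control, the diffusion rate $\|FB\|^2$ is replaced by
\begin{equation}
\label{kappa}
 \kappa:=4\|\Theta_F\sqrt M\|^2\le\|FB\|^2 ,
\end{equation}
where the inequality follows from (\ref{G}).

\begin{thm}
\label{th:high}
Let $\rho_0$ be any state with finite second moments. If $\kappa=0$, then $\tau_*(\eps)=+\infty$ for all $\eps>0$. If $\kappa>0$, then
\begin{equation}
\label{high}
 \tau_*(\eps)=\frac p\kappa\eps+O(\eps^{3/2}),\qquad{\rm as}\ \eps\to0+ .
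\end{equation}
Both assertions also hold for the supremum over linear controllers.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:real} with $\cA=2\Theta_FK$, $Q=0$, $H(0)=F$ and $\Lambda\equiv\Theta_F$, which solves (\ref{Lam}). Then $V(0)=0$, $\Tr V(t)=\kappa t+O(t^2)$ and $H(t)-F=O(t)$, so that $\delta(T)\le\kappa T+O(T^2)$. If $\kappa>0$, (\ref{dual}) gives $\tau_*(\eps)\ge p\eps/\kappa-O(\eps^2)$. If $\kappa=0$, then $\Theta_FN_F^\rT=0$, whence $\cA=0$, $V\equiv0$ and $\delta(T)=0$ for all $T$.

Conversely, let $\kappa>0$, take any controller, and let $u\le t<\tau(\eps)$. Both $\varphi(t)$ and $\varphi(u)$ lie within $\sqrt{\eps p}$ of $\varphi_0$, whose norm is $\sqrt p$. By (\ref{unc}), $\|\Phi(t,u)-\Theta_F\|\le p(2\sqrt\eps+\eps)$. Lemma~\ref{lem:noise} then gives
$$
 \eps p\ge t\big(\sqrt\kappa-2p(2\sqrt\eps+\eps)\|\sqrt M\|\big)^2
$$
whenever the bracket is positive. This bound on $t$ does not depend on the controller and proves (\ref{high}).
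\end{proof}

If $\Sigma\succ0$, then $N_F=NF^{-1}$ and $\kappa=\|FB\|^2$. In this case the first-order coefficient found in \cite{VP_2023} cannot be improved by any controller. This does not conflict with bosonic codes which protect an encoded qubit, since they need not preserve the oscillator variables themselves.

For singular weights the gain can be arbitrarily large. Let $\Theta=\frac12J_4$, $N^\rT N=I_4$ and $F=[I_2\cosh r\ \ \ \mathrm{diag}(1,-1)\sinh r]$. Then $\|FB\|^2=2\cosh2r$, while $\kappa=2/\cosh2r$. A noise reduction of this kind is familiar from two-mode squeezing codes with non-Gaussian ancillas \cite{NGJ_2020}, and the use of noiseless linear ancillas is akin to entanglement-assisted codes \cite{WKB_2007}. Theorem~\ref{th:high} shows that, for the present criterion and a given $F$, no scheme achieves a smaller rate.

\section{ARBITRARY TIME HORIZONS}
\label{sec:all}

The remainder in (\ref{high}) depends on the system and its initial state. We now give an estimate free of such dependence, in terms of the convex program
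\begin{equation}
\label{Psi}
 \Psi(T):=\min_{\Lambda=-\Lambda^\rT\in\mR^{s\x s}}\big(\|\Theta_F-\Lambda\|_1+4T\|\Lambda\sqrt M\|^2\big).
\end{equation}
The difficulty is that two-point commutator matrices need not be antisymmetric, and the antisymmetrizer $\bA(L):=\frac12(L-L^\rT)$ is not bounded, uniformly in $M$, for the one-sided weight in (\ref{Psi}). The next lemma overcomes this with absolute constants.

\begin{lem}
\label{lem:anti}
Let $E$, $L$, $M$ be real square matrices such that $E+L$ is antisymmetric and $M\succcurlyeq0$. Then there is a real antisymmetric $\Lambda$ with
$$
 \|E+L-\Lambda\|_1+\|\Lambda\sqrt M\|^2\le16\|E\|_1+10\|L\sqrt M\|^2 .
$$
\end{lem}

\begin{proof}
We may assume $M\succ0$, since the general case follows by adding $eI$ to $M$ and taking a limit point of the resulting matrices $\Lambda$ as $e\to0+$. Put $a:=\|E\|_1$ and $b:=\|L\sqrt M\|^2$. For integer $k$, let $\pi_k$ be the spectral projection of $M$ for $(2^{k-1},2^k]$. Then $\wt M:=\sum_k2^k\pi_k$ satisfies $M\preccurlyeq\wt M\preccurlyeq2M$, and the blocks $L_{jk}:=\pi_jL\pi_k$ satisfy $\sum_{j,k}2^k\|L_{jk}\|^2\le2b$. Define
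$$
 S:=E+E^\rT=-(L+L^\rT),\qquad \Gamma:=\sum_{j>k}\pi_jS\pi_k,\qquad \Lambda_0:=\bA(L+\Gamma).
$$
The blocks of $\Lambda_0$ are $L_{jk}$ for $j<k$, $-L_{kj}^\rT$ for $j>k$, and $\bA(L_{kk})$ on the diagonal. The blocks of $S$ are $-L_{jk}-L_{kj}^\rT$. Therefore,
\begin{equation}
\label{blocks}
 \|\Lambda_0\wt M^{1/2}\|^2\le4b,\qquad \sum_{j>k}2^k\|\pi_jS\pi_k\|^2\le4b .
\end{equation}
Write $S=\sum_l\sigma_lu_lu_l^\rT$ with orthonormal $u_l$ and $\sigma_l\ne0$, and let $S_k$ be the part of this sum with $|\sigma_l|\le2^{-k}$. Summing a geometric series for each $l$ and using $\|S\|_1\le2a$ gives
\begin{equation}
\label{geom}
 \sum_k2^k\|S_k\|^2\le4a,\qquad \sum_k2^{-k}\rank(S-S_k)\le4a .
\end{equation}
We split $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, where
$$
 \Gamma_1:=\sum_{j>k}\pi_jS_j\pi_k,\qquad
 \Gamma_2:=\sum_{j>k}\pi_j(S_k-S_j)\pi_k,\qquad
 \Gamma_3:=\sum_{j>k}\pi_j(S-S_k)\pi_k .
$$
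The first part is block lower triangular, so by (\ref{geom}),
$$
 \|\Gamma_1\wt M^{1/2}\|^2\le\|\wt M^{1/2}\Gamma_1\|^2\le\sum_j2^j\|S_j\|^2\le4a .
$$
The second part equals $\sum_l\sigma_l(I-\varpi_l)u_lu_l^\rT\varpi_l$, where $\varpi_l$ is the sum of those $\pi_k$ for which $2^{-k}\ge|\sigma_l|$. Since $\|(I-\varpi_l)u_l\|\|\varpi_lu_l\|\le\frac12$, we have $\|\Gamma_2\|_1\le a$. The $k$th block column of the third part has rank at most $\rank(S-S_k)$. By the Cauchy-Schwarz inequality, (\ref{blocks}) and (\ref{geom}),
$$
 \|\Gamma_3\|_1\le\sum_k\sqrt{\rank(S-S_k)}\,\|\Gamma_3\pi_k\|
 \le2\sqrt a\Big(\sum_k2^k\|\Gamma_3\pi_k\|^2\Big)^{1/2}\le4\sqrt a(\sqrt b+\sqrt a).
$$
Now let $\Lambda:=\Lambda_0-\bA(\Gamma_1)$. Since $E+L=\bA(E+L)$, we have $E+L-\Lambda=\bA(E-\Gamma_2-\Gamma_3)$, whose nuclear norm is at most $6a+4\sqrt{ab}$. Also, $\|\Lambda\sqrt M\|\le2\sqrt b+2\sqrt a$. The total does not exceed $10a+4b+12\sqrt{ab}\le16a+10b$.
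\end{proof}

\begin{thm}
\label{th:all}
For every OQHO, weighting matrix, initial state with finite second moments and horizon $T>0$,
\begin{equation}
\label{all}
 \tfrac1{184}\Psi(T)\le\delta(T)\le2\Psi(T).
\end{equation}
The upper bound also holds for the infimum over linear controllers.
\end{thm}

\begin{proof}
Taking $H=F$ in (\ref{ED}) gives $\cD(\Lambda)\le2\|\Theta_F-\Lambda\|_1$, so the upper bound follows from (\ref{const}).

For the lower bound, consider a controller with $\Delta\le d$ on $[0,T]$. For $0\le u\le T/2\le v\le T$, bilinearity and $\Phi(v,v)=\Theta_F$ yield the three-point identity
$$
 \Theta_F=\bC(\varphi(T)-\varphi(v),\varphi(u)-\varphi(v))+\big(\Phi(T,v)+\Phi(v,u)-\Phi(T,u)\big).
$$
Average it uniformly over $u$ and $v$, and denote the averages of the two terms by $E$ and $L$. Both increments in the first term have norm at most $2\sqrt d$, so $\|E\|_1\le4d$ by (\ref{unc}). By Lemma~\ref{lem:noise}, the average of $\|\Phi(T,v)\sqrt M\|^2+\|\Phi(T,u)\sqrt M\|^2$ is at most $d/(2T)$, and so is that of $\|\Phi(v,u)\sqrt M\|^2$. Hence $\|L\sqrt M\|^2\le3d/T$. Lemma~\ref{lem:anti}, with $4TM$ in place of $M$, gives $\Psi(T)\le16\cdot4d+10\cdot12d=184d$.
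\end{proof}

The function $\Psi$ does not involve $\rho_0$. Thus neither a nonlinear controller nor a specially prepared initial state reduces the least deviation by more than an absolute factor, however many modes are stored.

\section{THRESHOLD FOR UNLIMITED STORAGE}
\label{sec:inf}

By (\ref{const}), a register with $\Lambda M=0$ can be held over any horizon without accumulating noise. The least deviation obtained in this way is the value of a semidefinite program:
\begin{equation}
\label{dinf}
 \delta_\infty:=\min\{\cD(\Lambda):\ \Lambda=-\Lambda^\rT\in\mR^{s\x s},\ \Lambda M=0\}.
\end{equation}

\begin{thm}
\label{th:inf}
Suppose $\rho_0$ is a zero-mean Gaussian state. Then, for every OQHO and weighting matrix, $\lim_{T\to+\infty}\delta(T)=\delta_\infty$. Consequently, $\tau_*(\eps)$ is finite if $\eps p<\delta_\infty$ and infinite if $\eps p>\delta_\infty$.
\end{thm}

\begin{proof}
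The function $\delta$ is nondecreasing, and $\delta(T)\le\delta_\infty$ by (\ref{const}). It suffices to show that any $d>\sup_T\delta(T)$ satisfies $d\ge\delta_\infty$.

For a positive integer $k$, take $T:=4^k$ and a controller with $\Delta\le d$ on $[0,T]$. Let $\varphi_I$ denote the time average of $\varphi$ over an interval $I$, and let $I_-$, $I_+$ be the earlier and later halves of $I$. Bessel's inequality for the Haar system, applied to $\varphi-\varphi_0$, gives
$$
 \sum_I\tfrac14|I|\,\|\varphi_{I_+}-\varphi_{I_-}\|_\rho^2\le Td ,
$$
where the sum is over the dyadic subintervals of $[0,T]$ of lengths $|I|=T,T/2,\ldots,T/2^{k-1}$. Their total length is $kT$, so one of them satisfies
\begin{equation}
\label{haar}
 \|\varphi_{I_+}-\varphi_{I_-}\|_\rho^2\le4d/k,\qquad |I_\pm|\ge2^k .
\end{equation}
Let $\Lambda_k:=\bC(\varphi_{I_+})$. Since $\|\varphi_{I_+}\|_\rho\le\sqrt p+\sqrt d$, these matrices are bounded, and (\ref{unc}), (\ref{haar}) show that $\Lambda_k-\bC(\varphi_{I_+},\varphi_{I_-})\to0$ as $k\to\infty$. Every time in $I_-$ precedes every time in $I_+$, so Lemma~\ref{lem:noise} and Jensen's inequality give $\|\bC(\varphi_{I_+},\varphi_{I_-})\sqrt M\|^2\le2^{-k-2}d$. Hence $\Lambda_kM\to0$.

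The average of $\bC(\varphi(t)-\varphi_{I_+})$ over $t\in I_+$ equals $\Theta_F-\Lambda_k$. Therefore, by Lemma~\ref{lem:gauss} and (\ref{unc}),
$$
 d\ge\frac1{|I_+|}\int_{I_+}\Delta(t)\rd t
 =\|\varphi_{I_+}-\varphi_0\|_\rho^2+\frac1{|I_+|}\int_{I_+}\|\varphi(t)-\varphi_{I_+}\|_\rho^2\rd t\ge\cD(\Lambda_k).
$$
Any limit point of $\Lambda_k$ is feasible in (\ref{dinf}), so $d\ge\delta_\infty$. The assertions on $\tau_*$ follow from (\ref{dual}).
\end{proof}

If $M\succ0$, then $\delta_\infty=\cE(0)+\|\Theta_F\|_1$. The first term is the least error of approximating $\varphi_0$ by commuting variables, that is, by a joint measurement. The second is the least noise added when the variables are prepared again from the measurement record. Thus a memory which is exposed to the environment in every direction, and has to stay readable over an arbitrarily long horizon, can do no better than a classical record.

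\section{UNIFORMLY DAMPED MEMORY}
\label{sec:exact}

We call the memory \emph{uniformly damped} with a rate $\gamma>0$ if $\Theta_F$ is nonsingular and the matrices (\ref{MK}) satisfy
\begin{equation}
\label{unif}
 M=\tfrac\gamma4|\Theta_F|^{-1},\qquad K=-\tfrac\gamma4\Theta_F^{-1}.
\end{equation}
This describes pure loss at a common effective rate with phase-insensitive weights. Two cases are of particular interest, both with $\Theta=\frac12J_n$ and $FJ_n=J_sF$.
\begin{itemize}
\item Any number of modes are damped at the same rate, so that $N=\sqrt{\gamma/2}\,I_n$. Then $\Theta_F=\frac12J_sFF^\rT$, $M=\frac\gamma2(FF^\rT)^{-1}$ and $K=MJ_s$, which gives (\ref{unif}).
\item One mode is stored in an arbitrary passive network, so that $s=2$ and $NJ_n=JN$. Then $N_F\bJ=JN_F$, whence $M=\mu I_2$ and $K=\mu\bJ$ with $\mu\ge0$, while $\Theta_F=\theta\bJ$ with $\theta>0$. If $\mu>0$, (\ref{unif}) holds with $\gamma=4\mu\theta$. If $\mu=0$, Theorem~\ref{th:high} gives $\tau_*\equiv+\infty$.
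\end{itemize}

\begin{thm}
\label{th:exact}
Suppose the memory is uniformly damped and $\rho_0$ is a zero-mean Gaussian state. Then, for every $T>0$,
\begin{equation}
\label{exact}
 \delta(T)=\cD\Big(\frac{\Theta_F}{1+\gamma T}\Big),
\end{equation}
and this value is approached by linear controllers. If $\eps p\ge\cD(0)$, then $\tau_*(\eps)=+\infty$. Otherwise,
\begin{equation}
\label{tauexact}
 \tau_*(\eps)=\frac1\gamma\Big(\frac1\eta-1\Big),
\end{equation}
where $\eta$ is the unique root of $\cD(\eta\Theta_F)=\eps p$ in $(0,1)$.
\end{thm}

\begin{proof}
Fix $T$ and let $\eta:=1/(1+\gamma T)$. The function $g(t):=1/(1+\gamma(T-t))$ increases from $\eta$ to $1$ on $[0,T]$ and satisfies $\dot g=\gamma g^2$. By (\ref{unif}), $\Lambda:=g\Theta_F$ solves (\ref{Lam}) with $\cA=0$ and $Q=0$, and $\Tr\dot V=\dot g\|\Theta_F\|_1$. With $H$ a minimizer for $\cE(\eta\Theta_F)$, the expression under the maximum in (\ref{real}) is
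$$
 \cE(\eta\Theta_F)+(g(t)-\eta)\|\Theta_F\|_1+(1-g(t))\|\Theta_F\|_1=\cD(\eta\Theta_F)
$$
for all $t$. Hence linear controllers give $\delta(T)\le\cD(\eta\Theta_F)$.

For the converse, take any controller. We combine the final memory variables with the information carried away by the output field. Let
$$
 \wt Y:=-2|\Theta_F|N_F^\rT JY(T),\qquad \wt W:=-2|\Theta_F|N_F^\rT JW(T).
$$
By (\ref{io}), (\ref{MK}), (\ref{G}) and (\ref{unif}),
\begin{equation}
\label{YW}
 \wt Y=\wt W+\gamma\int_0^T\varphi(t)\rd t,\qquad
 \bE(\wt W\wt W^\rT)=\gamma T(|\Theta_F|+i\Theta_F),\qquad \bC(\wt Y)=\gamma T\Theta_F .
\end{equation}
Let $w$ be the probability measure on $[0,T]$ which has the density $\eta\gamma$ and an atom of mass $\eta$ at $T$. Define
$$
 \alpha:=\eta(\varphi(T)+\wt Y)=\overline\varphi+\eta\wt W,\qquad \overline\varphi:=\int\varphi\,\rd w .
$$
By (\ref{nd}), $\varphi(T)$ commutes with $\wt Y$, so that $\bC(\alpha)=\eta^2(1+\gamma T)\Theta_F=\eta\Theta_F$. Lemma~\ref{lem:gauss} gives
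\begin{equation}
\label{alpha}
 \|\alpha-\varphi_0\|_\rho^2\ge\cE(\eta\Theta_F).
\end{equation}
The noise $\wt W$ may be correlated with $\overline\varphi$. To remove it, we use the orthogonal matrix $O:=\Theta_F|\Theta_F|^{-1}$ and the quadratic form
$$
 q(\beta):=\|\beta\|_\rho^2-\langle O,\bC(\beta)\rangle,\qquad \beta\in\cL^s,
$$
which corresponds to normal ordering. This form is nonnegative by (\ref{unc}), and $q(\wt W)=0$ by (\ref{YW}). A nonnegative quadratic form is convex and is unchanged by adding a null vector. Hence
\begin{equation}
\label{q}
 q(\alpha)=q(\overline\varphi)\le\int q(\varphi)\rd w .
\end{equation}
For every $\beta\in\cL^s$,
$$
 \|\beta-\varphi_0\|_\rho^2=q(\beta)+\langle O,\bC(\beta)\rangle-2\Re\bE(\beta^\rT\varphi_0)+p .
$$
Integrate this identity for $\beta=\varphi(t)$ with respect to $w$, and subtract it for $\beta=\alpha$. The linear terms cancel because $\bE(\wt W^\rT\varphi_0)=0$. Since $\langle O,\Theta_F\rangle=\|\Theta_F\|_1$, it follows from (\ref{q}) and (\ref{alpha}) that
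$$
 \sup_{0\le t\le T}\Delta(t)\ge\int\Delta\,\rd w\ge\|\alpha-\varphi_0\|_\rho^2+(1-\eta)\|\Theta_F\|_1\ge\cD(\eta\Theta_F).
$$
This proves (\ref{exact}). The function $\eta\mapsto\cD(\eta\Theta_F)$ is continuous and convex, is positive on $[0,1)$ and vanishes at $1$. It is therefore strictly decreasing on $[0,1]$, and (\ref{dual}) yields the remaining assertions.
\end{proof}

For integer $k=1+\gamma T$, the right-hand side of (\ref{exact}) is the least deviation at one output of a symmetric Gaussian cloner with $k$ outputs, as seen from the extendibility criterion in \cite[Eq.~(10)]{LKAW_2019}. Keeping the memory readable for a time $T$ thus amounts to handing $\gamma T$ copies to the environment and retaining one.

As an example, consider one mode with $\Theta=\frac12\bJ$, $N=\sqrt{\gamma/2}\,I_2$ and $F=I_2$, in a thermal state with $P=\frac p2I_2$, $p\ge1$. Write $H=\left[\begin{smallmatrix}h+h_2&h_3+h_1\\h_3-h_1&h-h_2\end{smallmatrix}\right]$. The expression minimized in $\cE(\eta\Theta)$ is
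$$
 p\big((1-h)^2+h_1^2+h_2^2+h_3^2\big)+|\eta-h^2-h_1^2+h_2^2+h_3^2| .
$$
Since $p\ge1$, we may take $h_1=h_2=h_3=0$, and then $h=\max\{\sqrt\eta,p/(p+1)\}$ is optimal. Therefore,
$$
 \cD(\eta\Theta)=
 \begin{cases}
 p(1-\sqrt\eta)^2+1-\eta&{\rm if}\ \sqrt\eta\ge\frac p{p+1},\\[1mm]
 \frac{2p+1}{p+1}-2\eta&{\rm otherwise}.
 \end{cases}
$$
The uncontrolled oscillator with $R=0$ has the deviation given by the first line with $\eta=\re^{-\gamma t}$. Denoting its decoherence time by $\tau_0(\eps)$, we obtain
\begin{equation}
\label{one}
 \gamma\tau_*(\eps)=
 \begin{cases}
 \re^{\gamma\tau_0(\eps)}-1&{\rm if}\ \eps p\le\frac{3p+1}{(p+1)^2},\\[1mm]
 2\big(\frac{2p+1}{p+1}-\eps p\big)^{-1}-1&{\rm if}\ \frac{3p+1}{(p+1)^2}<\eps p<\frac{2p+1}{p+1},\\[1mm]
 +\infty&{\rm if}\ \eps p\ge\frac{2p+1}{p+1}.
 \end{cases}
\end{equation}
In this example $R=0$ maximizes the second-order approximation of the decoherence time over constant energy matrices, by \cite[Theorem~1]{VP_2023}. By (\ref{one}), a coherent controller gains a further $\frac12\gamma\tau_0^2$ at that same order, and the ratio $\tau_*/\tau_0$ diverges at the threshold.

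The performance of a linear controller depends on $\rho_0$ only through $P$. Hence the deviations in Theorems~\ref{th:inf} and \ref{th:exact} can be approached for every initial state with the given second moments, and the Gaussian state is the least favourable one. Our lower bounds on the deviation apply to every restricted class of controllers. The matching constructions, however, are time-varying and use noiseless modes with no bound on their number or coupling strength. We have not determined the optimum under such resource constraints, or its exact value at finite horizons beyond uniform damping.

\end{document}
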